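\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Anchored smoothing mini-batch accelerated method for nonsmooth convex stochastic composite optimization: fewer than $1/\epsilon$ iterations at optimal oracle cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained convex stochastic composite problems whose nonsmooth component has a general smoothing approximation. The best known smoothing methods find an $\epsilon$-approximate solution with $O(\epsilon^{-1})$ mini-batch iterations and $O(\epsilon^{-2})$ oracle calls. We propose an anchored smoothing mini-batch accelerated (ASMA) method for smoothings that are applied sample by sample. In the deterministic terms of its error bound, the diameter of the feasible set is replaced by an effective radius that decreases with the number of iterations. On the simplex, the method needs $\tO(\epsilon^{-2/3})$ iterations and $\tO(\epsilon^{-2})$ calls. On any closed convex subset of the unit $\ell_q$ ball, $1\le q<2$, it needs $\tO(\epsilon^{-2q/(q+2)})$ iterations and $\tO(\epsilon^{-2})$ calls. The dimension enters only through logarithms, and both exponents are optimal. At an arbitrarily small loss in the first exponent, the number of calls is $O(\epsilon^{-2})$, with no logarithm of $\epsilon$.
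\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}\label{orip}
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad f(x)=E[F(x,\xi)],\quad h(x)=E[H(x,\xi)].
\end{equation}
The set $X\subset\R^n$ is closed and convex, with diameter at most $D$. An unbounded set can be intersected with a ball known to contain a solution. For each value of the random vector $\xi$, both $F(\cdot,\xi)$ and $H(\cdot,\xi)$ are convex, and $\nabla F(\cdot,\xi)$ is $L_f$-Lipschitz. The term $h$ needs neither a max structure nor a tractable proximal operator. It is accessed through a smoothing function $\tilde h_\mu$, which has error $\kappa\mu$ and an $(L/\mu)$-Lipschitz gradient. A random point $y\in X$ is an $\epsilon$-approximate solution if $E[\psi(y)-\psi^*]\le\epsilon$.

We count two costs. The first is the number of calls to a stochastic first-order oracle ($\mathcal{SFO}$). The second is the number of iterations, where an iteration is one mini-batch of calls, all chosen before any of their answers is seen.

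For deterministic problems with a max structure, Nesterov \cite{Nes} obtained $O(\epsilon^{-1})$ iterations by smoothing and acceleration. Tran-Dinh \cite{Quoc} did so with a varying smoothing parameter. In 2026 it was shown that a small feasible set permits faster rates than the Euclidean ones \cite{BGMM,MG,MBGM,Log}. In particular, a convex function with Euclidean Lipschitz gradient can be minimized over the $\ell_1$ ball at the rate $\tO(N^{-3})$ in $N$ queries \cite{MBGM,Log}. After smoothing, this gives $\tO(\epsilon^{-2/3})$ iterations with an \emph{exact} oracle.

In the stochastic setting, $\Omega(\epsilon^{-2})$ calls are necessary \cite{NY}, and Lan \cite{Lan} showed that acceleration is compatible with this order. For \eqref{orip}, Wang and Zhang \cite{WZ1} proved that their AdaSMSAG method satisfies
\[
E[\psi(y_N)-\psi^*]=O(N^{-1}\ln N)
\]
with batches of size about $N/\ln N$. Jalilzadeh et al.\ \cite{Jal} obtained $O(\epsilon^{-1})$ iterations with nearly optimal oracle cost. The later SSAG method \cite{WZ2} attains $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-2})$ calls together.

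As far as we know, every existing way to use fewer iterations costs a power of $n$ or of $1/\epsilon$. The parallel method of Carmon et al.\ \cite{Car} uses $\tO(n^{1/3}\epsilon^{-2/3})$ rounds, and its non-Euclidean versions \cite{NSB} are also polynomial in $n$. Stochastic cutting planes use $\tO(n\epsilon^{-2})$ calls under bounded variance \cite{Mar}. One can run the methods of \cite{MBGM,Log} with cuts averaged to accuracy $\epsilon$, but this takes about $\epsilon^{-8/3}$ calls. If only $\epsilon^{-2}$ calls are spread over $N$ batches, each cut has an error of order $\epsilon\sqrt N$ and may remove all good points.

We propose an anchored smoothing mini-batch accelerated (ASMA) method that avoids these losses. With $\tO(N)$ iterations and $\tO(mN)$ calls, where $m\ge N$, it returns $y$ such that
\begin{equation}\label{head}
E[\psi(y)-\psi^*]=\tO\left(\frac{(L_f+L/\bar\mu)R^2}{N^2}+\frac{\sqrt{\kappa L}\,R}{N}+\frac{(\sigma+M)D}{\sqrt{mN}}\right).
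\end{equation}
Here $\bar\mu$ is the largest smoothing parameter and $R$ is an effective radius of $X$ (Definition \ref{defR}). One can always take $R\le2D$, which gives the known orders. On the simplex, $R=\sqrt{2\ln(2n)/N}$, so the rate $N^{-1}$ becomes $N^{-3/2}$. The table compares the methods on the simplex, omitting powers of $\ln n$.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Iterations & $\mathcal{SFO}$ calls\\ \hline
AdaSMSAG \cite{WZ1} & $O(\epsilon^{-1}\ln\epsilon^{-1})$ & $O(\epsilon^{-2}\ln\epsilon^{-1})$\\
SSAG \cite{WZ2} & $O(\epsilon^{-1})$ & $O(\epsilon^{-2})$\\
Carmon et al.\ \cite{Car} & $\tO(n^{1/3}\epsilon^{-2/3})$ & $\tO(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$\\
\cite{MBGM,Log} with averaged cuts & $\tO(\epsilon^{-2/3})$ & $\tO(\epsilon^{-8/3})$\\
ASMA & $\tO(\epsilon^{-2/3})$ & $\tO(\epsilon^{-2})$\\
ASMA, any fixed $c>0$ & $O(\epsilon^{-2/3-c})$ & $O(\epsilon^{-2})$\\
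Lower bounds, large $n$ & $\Omega(\epsilon^{-2/3})$ & $\Omega(\epsilon^{-2})$\\ \hline
\end{tabular}
\end{center}

Put $\tilde\psi_\mu=f+\tilde h_\mu$. A call to the $\mathcal{SFO}$ at $(x,\xi)$ returns the value and the gradient at $x$ of a sampled function $\tilde\Psi_\mu(\cdot,\xi)$. A sample may be used at several points, and each use counts as a call. Proposition \ref{grad} shows that gradients alone suffice for \eqref{head}, up to a term of lower order. We assume the following for all $\mu\in(0,\bar\mu]$ and $x,x'\in X$.

\begin{assumption}\label{A1}
$E[\nabla\tilde\Psi_\mu(x,\xi)]=\nabla\tilde\psi_\mu(x)$ and $E\|\nabla\tilde\Psi_\mu(x,\xi)-\nabla\tilde\psi_\mu(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{A2}
$E[\tilde\Psi_\mu(x,\xi)]=\tilde\psi_\mu(x)$. For every $\xi$, the function $\tilde\Psi_\mu(\cdot,\xi)$ is convex and continuously differentiable on $X$, and $\|\nabla\tilde\Psi_\mu(x,\xi)-\nabla\tilde\Psi_\mu(x',\xi)\|\le M$, where $M>0$.
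\end{assumption}

Assumption \ref{A1} is that of \cite{WZ1,WZ2}. Assumption \ref{A2} and the reuse of samples are additional. The assumption holds automatically when each $H(\cdot,\xi)$ is smoothed with common constants (Lemma \ref{lemM}).

The new device is an \emph{anchor rule}. It assigns to every fresh sample an affine minorant of the sampled function, and the mean of these minorants nearly certifies the optimal value. We truncate each sampled cut from below at its own minorant. The excess is nonnegative and has a small mean at a solution, even when the cut is very noisy. Each stage of the method uses one rule to learn a better one.

Several other ingredients are borrowed. Our centers are Gaussian-perturbed leaders \cite{KV,Abe}, a functional form of the Steiner point \cite{Bub,Sel}. Their use in optimization comes from \cite{MG,Log}. The splitting of a point into two parts follows \cite{MG}, and the rejection of long moves follows \cite{Log}. Control variates, samplewise minorants and truncated models appear in \cite{JZ}, \cite{Mai} and \cite{AD}, respectively. Lower bounds built from stochastic approximation iterates appear in \cite{LNS}.

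Section 2 collects definitions and probabilistic tools. Section 3 presents and analyzes the method. Section 4 proves a matching lower bound and treats a portfolio problem.

We write $\|\cdot\|$ for the Euclidean norm, $[r]_+=\max\{r,0\}$, and $\Pi_X$ for the projection onto $X$. The vector $Z$ is standard Gaussian in $\R^n$. The letter $C$ denotes absolute constants, which may change from line to line. The symbol $\tO$ hides logarithmic factors.

\section{Preliminaries}

We use the smoothing functions of \cite{WZ1}.

\begin{definition}\label{defS}
A family $\tilde h_\mu$, $\mu\in(0,\bar\mu]$, of convex, continuously differentiable functions is a \emph{smoothing function} of $h$ on $X$ with constants $\kappa,L>0$ if the following hold on $X$:
\begin{enumerate}
\item[(i)] $\tilde h_\mu(z)\to h(x)$ as $z\to x$ and $\mu\downarrow0$;
\item[(ii)] $|\tilde h_{\mu}-\tilde h_{\mu'}|\le\kappa|\mu-\mu'|$;
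\item[(iii)] $\nabla\tilde h_\mu$ is $(L/\mu)$-Lipschitz.
\end{enumerate}
\end{definition}

Hence $|\tilde\psi_\mu-\psi|\le\kappa\mu$ on $X$, and $\nabla\tilde\psi_\mu$ is Lipschitz with constant $L_\mu:=L_f+L/\mu$.

\begin{lemma}\label{lemM}
Suppose that, for every $\xi$, $\tilde H_\mu(\cdot,\xi)$ is a smoothing function of $H(\cdot,\xi)$ on $\R^n$ with constants $\kappa,L$. Let $\tilde h_\mu=E[\tilde H_\mu]$ and $\tilde\Psi_\mu=F+\tilde H_\mu$. Then Assumption \ref{A2} holds with $M=(L_f+L/\bar\mu)D+4\sqrt{\kappa L}$.
\end{lemma}
\begin{proof}
Fix $\xi$, a unit vector $u$ and $t>0$. By convexity, (ii) and (iii),
\[
t\ip{\nabla\tilde H_\mu(x)}{u}\le\tilde H_\mu(x+tu)-\tilde H_\mu(x)\le t\ip{\nabla\tilde H_{\bar\mu}(x)}{u}+\frac{Lt^2}{2\bar\mu}+2\kappa\bar\mu.
\]
Dividing by $t$ and optimizing gives $\|\nabla\tilde H_\mu(x)-\nabla\tilde H_{\bar\mu}(x)\|\le2\sqrt{\kappa L}$. Apply this at $x$ and at $x'$, and use the Lipschitz continuity of $\nabla F+\nabla\tilde H_{\bar\mu}$.
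\end{proof}

The Gaussian width of a compact set $U$ is $\omega(U)=E\max_{u\in U}\ip Zu$. Restricting the maximum to two points shows that $\operatorname{diam}U\le\sqrt{2\pi}\,\omega(U)$. We use four standard facts; see \cite{BLM,Ver} for the first three and \cite{SDR} for the last.
\begin{enumerate}
\item[(F1)] If $\Delta:\R^n\to\R$ is Lipschitz, then $E[Z\Delta(Z)]=E\nabla\Delta(Z)$ and $\operatorname{Var}\Delta(Z)\le E\|\nabla\Delta(Z)\|^2$.
\item[(F2)] A nonexpansive map does not increase $\omega$. For each $r>0$, the set $U$ has an $r$-net with at most $\exp(C\omega(U)^2/r^2)$ points.
\item[(F3)] For probability measures $\pi',\pi$ and bounded $Y$, $\int Y\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\ln\int e^Yd\pi$.
\item[(F4)] Suppose that a random convex function on $\R^n$ has a finite expectation everywhere. Then every subgradient of the expectation at a point is the mean of a measurable selection of subgradients at that point.
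\end{enumerate}

\begin{definition}\label{defR}
Let $w>0$ and $\delta\ge0$. Suppose that $U\subseteq X$ is compact and convex, that $\omega(U)\le w$, and that every point of $X$ is within distance $\delta$ of $U$. Then
\[
R=\frac{w}{\sqrt N}+\delta
\]
is called an \emph{effective radius} of $X$ for the horizon $N$.
\end{definition}

\begin{example}\label{ex}
(a) A singleton $U$ with $w=\delta=D$ gives $R\le2D$.

(b) The choice $U=X$ gives $R=\omega(X)/\sqrt N\le D\sqrt{n/N}$. For a polytope with $v$ vertices, $\omega(X)\le D\sqrt{2\ln v}$. For a subset of the unit $\ell_1$ ball, $\omega(X)\le\sqrt{2\ln(2n)}$.

(c) Let $X$ lie in the unit $\ell_q$ ball, $1\le q\le2$. As in \cite{MG}, split $x\in X$ into its entries of modulus above $N^{-1/q}$ and the rest. The first part lies in the $\ell_1$ ball $\mathcal B$ of radius $N^{1-1/q}$. The second has Euclidean norm at most $N^{1/2-1/q}$. Take $U=\operatorname{conv}\Pi_X(\mathcal B)$. Since $\Pi_X$ is nonexpansive, (F2) gives the effective radius
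\[
R=\big(1+\sqrt{2\ln(2n)}\big)N^{1/2-1/q}.
\]
\end{example}

The next lemma controls adaptively sampled hinge functions uniformly on $X$. Its proof combines chaining with (F3), in the manner of \cite{AB}. For $T\ge1$ put
\[
\Lambda_T=1+\ln\min\{T,\ 1+\omega(X)/D\}.
\]

\begin{lemma}\label{lemU}
Let $d_1,\dots,d_T$ be random affine functions adapted to a filtration, with $\|\nabla d_i\|\le M$ and $d_i\le MD$ on $X$. Let $E_{i-1}$ denote expectation given the past. Then
\[
E\sup_{x\in X}\Big[\sum_{i=1}^T\big([d_i(x)]_+-E_{i-1}[d_i(x)]_+\big)\Big]_+\le CMD\Lambda_T\sqrt T.
\]
\end{lemma}
\begin{proof}
Put $\chi_i=\min\{[d_i]_+,MD\}$, which equals $[d_i]_+$ on $X$. Define $\mathcal G_s\chi(x)=E_Z\chi(x+sZ)$. On all of $\R^n$,
\[
|\mathcal G_s\chi_i-\chi_i|\le sE_Z|\ip{\nabla d_i}Z|\le Ms.
\]
Let $s_k=2^{-k}D$, $\chi_{i,0}=\chi_i$, and $\chi_{i,k}=\chi_i-\mathcal G_{\sqrt3s_k}\chi_i$ for $k\ge1$. Then $|\chi_{i,k}|\le2Ms_k$. Since $\mathcal G_{s_k}\mathcal G_{\sqrt3s_k}=\mathcal G_{s_{k-1}}$, telescoping gives $\chi_i=\sum_{k\ge0}\mathcal G_{s_k}\chi_{i,k}$. The sum in the lemma therefore equals
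\[
\sum_{k\ge0}\mathcal G_{s_k}Y_k(x),\qquad Y_k=\sum_{i=1}^T(\chi_{i,k}-E_{i-1}\chi_{i,k}).
\]

Fix $k$, and write $s=s_k$ and $\bar w=D+\omega(X)$. Hoeffding's lemma, applied conditionally, gives $E\exp(\beta Y_k(y))\le\exp(2\beta^2TM^2s^2)$ for all $y\in\R^n$ and $\beta>0$. Let $\pi$ be the uniform mixture of the laws $\mathcal N(x',s^2I)$ over the points $x'$ of an $r$-net $\mathcal S$ of $X$. For $x\in X$,
\[
\mathrm{KL}(\mathcal N(x,s^2I)\|\pi)\le\ln|\mathcal S|+r^2/(2s^2).
\]
Choose the better of two nets: a single point with $r=D$, or the net of (F2) with $r=\sqrt{\bar ws}$. The divergence is then at most $K:=C\min\{D^2/s^2,\bar w/s\}$, and $K\ge1$. By (F3),
\[
\beta\sup_X[\mathcal G_sY_k]_+\le K+\ln\Big(1+\int e^{\beta Y_k}d\pi\Big).
\]
By Jensen's inequality, the right side has mean at most $2K+2\beta^2TM^2s^2$. Optimizing $\beta$ gives $E\sup_X[\mathcal G_sY_k]_+\le4Ms\sqrt{KT}$. We also have $|Y_k|\le4MsT$. With $A=\min\{T,\bar w/D\}$, these two bounds give
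\[
E\sup_X[\mathcal G_{s_k}Y_k]_+\le CMD\sqrt T\min\{1,\sqrt{A2^{-k}}\}.
\]
The sum over $k$ is at most $CMD\sqrt T(1+\ln A)$.
\end{proof}

\section{Anchored smoothing mini-batch accelerated (ASMA) method}

Fix $\mu$, and abbreviate $\varphi=\tilde\psi_\mu$ and $\Phi=\tilde\Psi_\mu$. For $p,v\in X$, define the sampled cut and the difference of two cuts by
\[
\ell(x;p,\xi)=\Phi(p,\xi)+\ip{\nabla\Phi(p,\xi)}{x-p},\qquad d_{v,\xi,p}(x)=\ell(x;v,\xi)-\ell(x;p,\xi).
\]
Assumption \ref{A2} gives, for $x\in X$,
\begin{equation}\label{basic}
0\le\Phi(x,\xi)-\ell(x;p,\xi)\le MD,\qquad|d_{v,\xi,p}(x)|\le MD,\qquad\|\nabla d_{v,\xi,p}\|\le M.
\end{equation}

An \emph{anchor rule} $P$ draws $\xi$ from its given distribution and then selects a point $p\in X$. The point may depend on $\xi$ and on further randomness. With a rule $P_j$ we associate
\[
a_j(x)=E_{(\xi,p)\sim P_j}[\ell(x;p,\xi)],\qquad b_j=\min_Xa_j.
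\]
The function $a_j$ is affine and $a_j\le\varphi$ on $X$, so $b_j\le\min_X\varphi$. The quantities $a_j$ and $b_j$ are used only in the analysis.

\medskip
\noindent\textbf{Algorithm 1 (ASMA).} The input consists of $x_0\in X$, $\mu\in(0,\bar\mu]$, $\rho\ge1$, integers $N\ge3$ and $m,J\ge1$, and $(U,w,\delta)$ as in Definition \ref{defR}. Set
\[
T=mN,\qquad\theta_j=\rho^{-j}MD,\qquad\mathcal Y=\{(x,u)\in X\times U:\|x-u\|\le\delta\}.
\]
The rule $P_0$ always selects $p=x_0$. For $j=1,\dots,J$, run the three steps below with
\[
\lambda=\frac{\theta_j}{4w},\qquad\gamma=\frac{\theta_j}{2\delta^2}\quad(\gamma=0\text{ if }\delta=0),\qquad\tau=2\theta_{j-1}.
\]
Every pair $(\xi,p)$ in stage $j$ is a fresh draw from $P_{j-1}$.

\smallskip
\noindent\emph{Step 1 (mean anchor).} Let $g$ be the average of $\nabla\Phi(p,\xi)$ over $T$ pairs. Let $\bar x$ minimize $\ip g\cdot$ on $X$. If $j=1$, set $y^0=\bar x$.

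\smallskip
\noindent\emph{Step 2 (acceleration).} For $t\ge0$, once $Q_1,\dots,Q_t$ are known, define
\begin{equation}\label{Gt}
G_t(Z)=\min_{(x,u)\in\mathcal Y}\Big\{\frac1N\sum_{s=1}^tQ_s(x)+\frac\gamma2\|x-u\|^2-\lambda\ip Zu\Big\}.
\end{equation}
Let $(\hat x_t(Z),\hat u_t(Z))$ be the minimizer, and put $W_t=E_ZG_t$ and $z_t=E_Z\hat x_t$. Start with $k=1$ and $y_0=x_0$. For $t=1,\dots,N$:
\begin{enumerate}
\item[(a)] Set $x_t=(1-\frac1k)y_{k-1}+\frac1kz_{t-1}$.
\item[(b)] Draw $m$ pairs $(\xi_i,p_i)$ and set
\[
\hat\chi_t(x)=\frac1m\sum_{i=1}^m[d_{x_t,\xi_i,p_i}(x)]_+,\qquad Q_t(x)=\ip g{x-\bar x}+\hat\chi_t(x).
\]
\item[(c)] Put $v_t=N(W_t-W_{t-1})$. If $v_t\le\tau$, \emph{accept} $t$: set $y_k=(1-\frac1k)y_{k-1}+\frac1kz_t$ and increase $k$ by one.
\end{enumerate}
The stage is \emph{successful} if $V:=W_N-W_0\le\theta_{j-1}$. In that case, let $y^j$ be the last $y_k$ computed. Otherwise set $y^j=y^{j-1}$.

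\smallskip
\noindent\emph{Step 3 (new rule).} Set $c_1=\bar x$. For $i=1,\dots,T$, draw a pair $(\xi,p)$ and an independent uniform $t\in\{1,\dots,N\}$. With $d=d_{x_t,\xi,p}$, set
\[
s_i=\mathbf 1\{d(c_i)>0\}\nabla d,\qquad c_{i+1}=\Pi_X\Big(c_i-\frac{D}{M\sqrt T}(g+s_i)\Big).
\]
The rule $P_j$ is defined from the stored points $x_t$ and $c_i$. It draws $(\xi,p)$ from $P_{j-1}$ and independent uniform indices $t\le N$ and $i\le T$. It selects $x_t$ if $d_{x_t,\xi,p}(c_i)>0$, and it selects $p$ otherwise.

\smallskip
\noindent The output is $y^J$.
\medskip

A draw from $P_{j-1}$ chooses among $j$ candidates: $x_0$ and one point from each earlier stage. The candidates are drawn independently of $\xi$, so they can be queried together. The calls in Step 3 do not depend on the points $c_i$ of that step, so they form one mini-batch. Stage $j$ thus uses $N+2$ mini-batches and at most $(3j+2)T$ calls. In total, Algorithm 1 uses
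\begin{equation}\label{cost}
J(N+2)\ \text{iterations}\qquad\text{and at most}\qquad5J^2mN\ \text{calls}.
\end{equation}
The integrals defining $W_t$ and $z_t$ involve only known functions, and we take them to be computed exactly.

In Lemmas \ref{lemMove}--\ref{lemDual} we fix a stage $j$ and condition on the earlier stages. Write $a=a_{j-1}$, $b=b_{j-1}$, and
\[
\eta=\frac1{4\rho},\qquad r=24\rho R\sqrt{\frac{\ln N}N},\qquad B=\frac{2L_\mu r^2\ln N}N,\qquad e=D\|g-\nabla a\|.
\]
We have $a(x)-b=\max_{x'\in X}\ip{\nabla a}{x-x'}$ and $\ip g{x-\bar x}=\max_{x'\in X}\ip g{x-x'}$. Also, Assumptions \ref{A1} and \ref{A2} give $E\|\nabla\Phi(p,\xi)-\nabla\varphi(x_0)\|^2\le(\sigma+M)^2$. Therefore
\begin{equation}\label{eqe}
|a(x)-b-\ip g{x-\bar x}|\le e\quad(x\in X),\qquad E[e]\le\frac{(\sigma+M)D}{\sqrt T}.
\end{equation}
Let $\ell_t(x)=\varphi(x_t)+\ip{\nabla\varphi(x_t)}{x-x_t}$. With $x_t$ fixed and the expectation taken over a fresh pair, put
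\[
\bar d_t(x)=E[d_{x_t,\xi,p}(x)]=\ell_t(x)-a(x),\qquad\chi_t(x)=E[d_{x_t,\xi,p}(x)]_+.
\]

Each $Q_t$ is convex and nonnegative on $X$. Nonnegativity is what makes the accepted moves short.

\begin{lemma}\label{lemMove}
For every $t$, $0\le Q_t(z_t)\le v_t$. If $t$ is accepted, then $\|z_t-z_{t-1}\|\le r$.
\end{lemma}
\begin{proof}
The function $G_t$ is concave and Lipschitz. Wherever it is differentiable, $\nabla G_t=-\lambda\hat u_t$. The vector $\hat o_t=\hat x_t-\hat u_t$ is unique by strict convexity, and it is zero if $\delta=0$. So the minimizer in \eqref{Gt} is unique for almost every $Z$.

The objective defining $G_{t-1}$ is a convex function plus $\frac\gamma2\|x-u\|^2$. Evaluating it at $(\hat x_t,\hat u_t)$ and using the optimality of $(\hat x_{t-1},\hat u_{t-1})$ gives
\[
\Delta:=G_t-G_{t-1}\ge\frac1NQ_t(\hat x_t)+\frac\gamma2\|\hat o_t-\hat o_{t-1}\|^2\ge0.
\]
Since $E_Z\Delta=v_t/N$, Jensen's inequality proves the first claim. For accepted $t$ it also gives
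\begin{equation}\label{tail}
\|E_Z(\hat o_t-\hat o_{t-1})\|\le\delta\sqrt{8\rho/N}.
\end{equation}

Next, $\|\nabla\Delta\|\le\lambda\operatorname{diam}U\le3\lambda w\le3\tau/8$ and $E_Z\Delta\le\tau/N\le\tau/3$. By (F1), $(E_Z\Delta^2)^{1/2}\le\tau$. Let $u$ be a unit vector and $s=2\sqrt{\ln N}$. Then $E[\ip uZ-s]_+^2\le\exp(-s^2/2)=N^{-2}$. Because $\Delta\ge0$,
\[
E_Z[\ip uZ\Delta]\le sE_Z\Delta+E_Z\big([\ip uZ-s]_+\Delta\big)\le\frac{(s+1)\tau}N\le\frac{3\tau\sqrt{\ln N}}N.
\]
By (F1) and $\tau/\lambda=8\rho w$, we get $\|E_Z(\hat u_t-\hat u_{t-1})\|\le24\rho w\sqrt{\ln N}/N$. Adding \eqref{tail} completes the proof.
\end{proof}

Both $z_t$ and the decision to accept depend on the current batch. The next estimate is uniform on a small ball, so it is not affected by this dependence.

\begin{lemma}\label{lemLoc}
Let $\mathcal K_t=\{x\in X:\|x-z_{t-1}\|\le r\}$ and $\zeta_t=\sup_{\mathcal K_t}[\bar d_t-(1+\eta)\hat\chi_t]_+$. Then
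\[
E[\zeta_t]\le\frac{2\rho MD}m+\frac{3Mr}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Condition on the history before batch $t$. Let $x^\circ$ minimize the convex function $(1+\eta)\chi_t-\bar d_t$ on $\mathcal K_t$. By the optimality condition and (F4), there is a selection $s(\xi,p)\in\partial[d_{x_t,\xi,p}]_+(x^\circ)$ whose mean $\bar s$ satisfies
\[
\ip{(1+\eta)\bar s-\nabla\bar d_t}{x-x^\circ}\ge0\qquad(x\in\mathcal K_t).
\]
Let $\hat s$ be the batch average of this selection. Then $\hat s\in\partial\hat\chi_t(x^\circ)$ and $E\|\hat s-\bar s\|\le M/\sqrt m$. Using $\bar d_t\le\chi_t$, we obtain for $x\in\mathcal K_t$
\[
\bar d_t(x)-(1+\eta)\hat\chi_t(x)\le\chi_t(x^\circ)-(1+\eta)\hat\chi_t(x^\circ)+2r(1+\eta)\|\hat s-\bar s\|.
\]
The last term has mean at most $3Mr/\sqrt m$, since $\eta\le1/4$.

Write $\chi=\chi_t(x^\circ)$ and $\hat\chi=\hat\chi_t(x^\circ)$. If $\chi=0$, the remaining term is nonpositive. Otherwise, note that $\operatorname{Var}\hat\chi\le MD\chi/m$ by \eqref{basic}. The inequality $[\alpha-\beta]_+\le\alpha^2/(4\beta)$, valid for $\beta>0$, gives
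\[
E\big[(1+\eta)(\chi-\hat\chi)-\eta\chi\big]_+\le\frac{(1+\eta)^2MD}{4\eta m}\le\frac{2\rho MD}m.\qedhere
\]
\end{proof}

The next two lemmas compare $V$ with the objective value and with the increase of the lower bound.

\begin{lemma}\label{lemPrimal}
If the stage is successful, then
\[
\varphi(y^j)-b\le V+\frac{\theta_j}2+B+S,\qquad S:=e+\frac2N\sum_{t=1}^N\zeta_t.
\]
\end{lemma}
\begin{proof}
The numbers $v_t$ are nonnegative and have average $V\le\tau/2$. The rejected ones exceed $\tau$. Hence the number $K$ of accepted indices is at least $N/2$, and the accepted $v_t$ have average at most $V$.

Let $t$ be the $k$-th accepted index. By Lemma \ref{lemMove}, $z_t\in\mathcal K_t$ and $\|y_k-x_t\|\le r/k$. Smoothness and convexity of $\varphi$ give
\[
k\varphi(y_k)\le k\ell_t(y_k)+\frac{L_\mu r^2}{2k}\le(k-1)\varphi(y_{k-1})+\ell_t(z_t)+\frac{L_\mu r^2}{2k}.
\]
By \eqref{eqe}, the definition of $\zeta_t$ and Lemma \ref{lemMove},
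\begin{align*}
\ell_t(z_t)-b&=a(z_t)-b+\bar d_t(z_t)\\
&\le\ip g{z_t-\bar x}+e+(1+\eta)\hat\chi_t(z_t)+\zeta_t\le(1+\eta)v_t+e+\zeta_t.
\end{align*}
Thus $\mathcal E_k:=k(\varphi(y_k)-b)$ satisfies $\mathcal E_0=0$ and
\begin{equation}\label{rec}
\mathcal E_k\le\mathcal E_{k-1}+(1+\eta)v_t+e+\zeta_t+\frac{L_\mu r^2}{2k}.
\end{equation}
Sum over $k\le K$ and divide by $K$. The claim follows from $\eta V\le\theta_j/4$ and $\sum_{k\le K}1/k\le2\ln N$.
\end{proof}

\begin{lemma}\label{lemDual}
In every stage,
\[
V\le b_j-b+\frac{\theta_j}2+S',
\]
where $S'\ge0$ and $E[S']\le C(\sigma+M\Lambda_T)D/\sqrt T$.
\end{lemma}
\begin{proof}
Define
\[
\mathcal M=a+\frac1N\sum_{t=1}^N\chi_t,\qquad A=\sup_X\Big[\frac1N\sum_{t=1}^N(\hat\chi_t-\chi_t)\Big]_+.
\]
Lemma \ref{lemU}, applied to the $T$ samples of Step 2, gives $E[A]\le CMD\Lambda_T/\sqrt T$.

We have $W_0\ge-\lambda w=-\theta_j/4$. For $x\in X$, insert $x$ and its nearest point in $U$ into \eqref{Gt}. This gives $W_N\le\frac1N\sum_tQ_t(x)+\theta_j/4$. By \eqref{eqe},
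\begin{equation}\label{VM}
V\le\min_X\mathcal M-b+\frac{\theta_j}2+e+A.
\end{equation}

It remains to compare $\min_X\mathcal M$ with $b_j$. Let $\bar s_i$ be the conditional mean of $s_i$ given the past. In the next display the points $c_i$ are fixed, and $d=d_{x_t,\xi,p}$ for a fresh triple $(t,\xi,p)$. By the definition of $P_j$,
\begin{align}
a_j(x)&=a(x)+\frac1T\sum_{i=1}^TE\big[\mathbf 1\{d(c_i)>0\}\,d(x)\big]\nonumber\\
&=\frac1T\sum_{i=1}^T\big(\mathcal M(c_i)-\ip{\nabla a+\bar s_i}{c_i-x}\big).\label{aj}
\end{align}
Put $\beta=D/(M\sqrt T)$. The projection inequality and Young's inequality give, for $x\in X$,
\[
\ip g{c_{i+1}-x}+\ip{s_i}{c_i-x}\le\frac{\|c_i-x\|^2-\|c_{i+1}-x\|^2}{2\beta}+\frac{\beta M^2}2.
\]
Since $\ip g{c_1}\le\ip g{c_{T+1}}$, summation gives $\sum_i\ip{g+s_i}{c_i-x}\le MD\sqrt T$. Substituting in \eqref{aj}, we get $b_j\ge\min_X\mathcal M-e-A'$, where
\[
A'=\frac{MD}{\sqrt T}+\Big|\frac1T\sum_i\ip{\bar s_i-s_i}{c_i-x_0}\Big|+D\Big\|\frac1T\sum_i(\bar s_i-s_i)\Big\|.
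\]
Martingale differences are orthogonal, so $E[A']\le3MD/\sqrt T$. Combine this with \eqref{VM} and take $S'=2e+A+A'$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $R=w/\sqrt N+\delta$. Algorithm 1 has the cost \eqref{cost}, and its output satisfies
\begin{align}
E[\psi(y^J)-\psi^*]\le{}&2\kappa\mu+\frac{MD}{\rho^J}+C\rho^2\Big(L_f+\frac L\mu\Big)\frac{R^2\ln^2N}{N^2}\nonumber\\
&+CJ\left(\frac{(\sigma+M\Lambda_{mN})D+\rho MR\sqrt{\ln N}}{\sqrt{mN}}+\frac{\rho MD}m\right).\label{bound}
\end{align}
\end{theorem}
\begin{proof}
Attach the stage index to $e$, $S$ and $S'$, and put
\[
\Gamma_j=[\varphi(y^j)-b_j-\theta_j-B]_+.
\]
By \eqref{basic} and \eqref{eqe}, $\varphi(y^0)\le a_0(y^0)+MD\le b_0+e_1+\theta_0$. Hence $\Gamma_0\le e_1$.

If stage $j$ is successful, adding the inequalities of Lemmas \ref{lemPrimal} and \ref{lemDual} gives $\Gamma_j\le S_j+S'_j$. If it is not, then $y^j=y^{j-1}$ and $V>\theta_{j-1}$. Lemma \ref{lemDual} then gives $b_j+\theta_j\ge b_{j-1}+\theta_{j-1}-S'_j$, so $\Gamma_j\le\Gamma_{j-1}+S'_j$. In both cases $\Gamma_j\le\Gamma_{j-1}+S_j+S'_j$.

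Since $b_J\le\min_X\varphi$ and $|\varphi-\psi|\le\kappa\mu$,
\[
\psi(y^J)-\psi^*\le2\kappa\mu+\theta_J+B+e_1+\sum_{j=1}^J(S_j+S'_j).
\]
Take expectations, and use \eqref{eqe}, Lemmas \ref{lemLoc} and \ref{lemDual}, and the definitions of $r$ and $B$.
\end{proof}

The first corollary is the bound \eqref{head}.

\begin{corollary}\label{cor1}
Let $R\le2D$ and $m\ge N$. Choose $\rho=2$, $J=\lceil\log_2(mN)\rceil$ and $\mu=\min\{\bar\mu,\sqrt{L/\kappa}\,R\ln N/N\}$. Then
\[
E[\psi(y^J)-\psi^*]\le C\left(\Big(L_f+\frac L{\bar\mu}\Big)\frac{R^2\ln^2N}{N^2}+\frac{\sqrt{\kappa L}\,R\ln N}N+\frac{(\sigma+M)D\ln^2(mN)}{\sqrt{mN}}\right).
\]
\end{corollary}
\begin{proof}
In \eqref{bound}, use $L/\mu\le L/\bar\mu+\sqrt{\kappa L}\,N/(R\ln N)$ and $\Lambda_{mN}\le1+\ln(mN)$. Both $2^{-J}$ and $1/m$ are at most $1/\sqrt{mN}$.
\end{proof}

\begin{corollary}\label{cor2}
Suppose that, for every $N$, the set $X$ has an effective radius $R\le A_0N^{-\alpha}$, where $0<\alpha\le1/2$. Regard $A_0,\alpha,D,L_f,L,\kappa,\bar\mu,\sigma,M$ as constants.
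\begin{enumerate}
\item[(a)] Algorithm 1 finds an $\epsilon$-approximate solution with $\tO(\epsilon^{-1/(1+\alpha)})$ iterations and $\tO(\epsilon^{-2})$ calls.
\item[(b)] Fix an integer $J>1+2/\alpha$, and let $\Lambda=1+\ln(1+\omega(X)/D)$, which is at most $1+\ln(1+\sqrt n)$. For all small $\epsilon$, Algorithm 1 finds an $\epsilon$-approximate solution with
\[
O\Big(\big(\epsilon^{-1-1/J}\ln\epsilon^{-1}\big)^{1/(1+\alpha)}\Big)\ \text{iterations and at most}\ \frac{CJ^4(\sigma+M\Lambda)^2D^2}{\epsilon^2}\ \text{calls}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Example \ref{ex}(a), we may also assume $R\le2D$. The first two terms in Corollary \ref{cor1} sum to at most $\epsilon/2$ for some $N=\tO(\epsilon^{-1/(1+\alpha)})$. The third is at most $\epsilon/2$ for some $m\ge N$ with $mN=\tO(\epsilon^{-2}+N^2)=\tO(\epsilon^{-2})$. Now use \eqref{cost}.

(b) Take $\mu=\epsilon/(8\kappa)$ and $\rho=(4MD/\epsilon)^{1/J}$. The first two terms of \eqref{bound} then equal $\epsilon/4$ each. The third is at most $\epsilon/4$ for a suitable
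\[
N=\Theta\big((\rho\epsilon^{-1}\ln\epsilon^{-1})^{1/(1+\alpha)}\big).
\]
As $\epsilon\to0$, we have $\rho R\sqrt{\ln N}\to0$ because $J>1/\alpha$, and $\rho N\epsilon\to0$ because $J>1+2/\alpha$. Take
\[
m=\big\lceil C'J^2(\sigma+M\Lambda)^2D^2/(N\epsilon^2)\big\rceil
\]
with a large absolute constant $C'$. Then $\rho/m=O(\rho N\epsilon^2)=o(\epsilon)$, so the last term of \eqref{bound} is at most $\epsilon/4$ for small $\epsilon$. The number of calls follows from \eqref{cost} and $N=o(\epsilon^{-2})$.
\end{proof}

\begin{remark}
For a subset of the unit $\ell_q$ ball, $1\le q<2$, Example \ref{ex}(c) gives $\alpha=1/q-1/2$ and $A_0=O(\sqrt{\ln(2n)})$. The iteration exponent in part (a) is then $2q/(q+2)<1$. For an arbitrary $X$, Example \ref{ex}(b) gives $\alpha=1/2$ and $A_0=\omega(X)$, so the leading term of the iteration count is $\tO((\sqrt{\kappa L}\,\omega(X)/\epsilon)^{2/3})$. Thus the dimension $n$ in the bound of \cite{Car} is replaced by $\omega(X)^2/D^2\le n$. Part (b) lowers the iteration exponent of \cite{WZ1,WZ2} while keeping the oracle order $\epsilon^{-2}$ exactly.
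\end{remark}

The oracle of \cite{WZ1,WZ2} returns no function values. We now show that they can be dispensed with.

\begin{proposition}\label{grad}
There is a variant of Algorithm 1 that uses only stochastic gradients. It takes $J(N+2)$ iterations and at most $C\rho J^3mN\ln N\ln(2m)$ calls. It satisfies \eqref{bound} with the additional term $CMR\sqrt{\ln N}/N^{3/2}$. In particular, Corollary \ref{cor2}(a) holds for it.
\end{proposition}
\begin{proof}
Values enter Algorithm 1 only through the number $\beta=d_{v,\xi,p}(v)$. We have
\[
\beta=\int_0^1\phi(s)\,ds,\qquad\phi(s)=\ip{\nabla\Phi(v+s(p-v),\xi)-\nabla\Phi(p,\xi)}{v-p}.
\]
The function $\phi$ is nonincreasing, with values in $[0,MD]$. Put
\[
\nu=\frac1{8\rho(1+\ln N)},\quad I=\Big\lceil\frac{\ln(2m)}\nu\Big\rceil,\quad t_i=(1-\nu)^i,\quad\beta^-=\sum_{i=1}^I(t_i-t_{i+1})\phi(t_i).
\]
Monotonicity gives $\beta^-\le\beta\le t_IMD+\beta^-/(1-\nu)$. Hence
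\begin{equation}\label{quad}
0\le\beta-\beta^-\le\nu\beta+MD/m.
\end{equation}
Replace $d$ by $d^-=d-(\beta-\beta^-)$ throughout the algorithm, including the rules $P_j$. Each sample is used with at most $J+1$ points. Querying the grids on all segments between these points at once gives the stated cost.

In the analysis, define $\bar d_t$ and $\chi_t$ with $d^-$, and keep the exact cuts in the definition of $a_j$. The function $d^-$ is affine, with $\|\nabla d^-\|\le M$ and $d^-\le MD$ on $X$. So Lemmas \ref{lemU}, \ref{lemMove} and \ref{lemLoc} apply unchanged. Since $d\ge d^-$, the second equality in \eqref{aj} becomes ``$\ge$'', and Lemma \ref{lemDual} also holds.

In Lemma \ref{lemPrimal}, inequality \eqref{quad} gives $\ell_t-a\le\bar d_t+\nu(\ell_t-a)(x_t)+MD/m$. The function $\ell_t-a$ is $M$-Lipschitz. Hence, at the $k$-th accepted index,
\[
(\ell_t-a)(x_t)\le(\ell_t-a)(y_k)+\frac{Mr}k\le\frac{\mathcal E_k+Mr}k.
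\]
So \eqref{rec} holds with $(1-\nu/k)\mathcal E_k$ on the left and with $MD/m+\nu Mr/k$ added on the right. All the terms added to $\mathcal E_{k-1}$ are nonnegative, and
\[
\prod_{k\le N}\Big(1-\frac\nu k\Big)\ge1-\frac1{8\rho},\qquad\frac{1+\eta}{1-1/(8\rho)}\le1+\frac1{2\rho}.
\]
Unrolling the recursion in a successful stage therefore gives
\[
\varphi(y^j)-b\le V+\frac{\theta_j}2+\frac87\Big(B+\frac{Mr}{4\rho N}+S+\frac{MD}m\Big).
\]
Repeat the proof of Theorem \ref{main} with $\frac87(B+Mr/(4\rho N))$ in place of $B$ and $\frac87(S+MD/m)$ in place of $S$.
\end{proof}

\section{Optimality and an application}

\subsection{A matching lower bound}

The order $\epsilon^{-2}$ of the number of calls is already necessary for linear sampled functions \cite{NY}, and these satisfy Assumption \ref{A2}. For the number of iterations, we adapt the constructions of \cite{GN,DG}. The extra point to check is that a method gains nothing by choosing its smoothing parameters.

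\begin{theorem}\label{lower}
Let $\kappa,L>0$, $1\le q\le2$, $N,T\ge1$, $k=N+1$ and $n\ge513k^3(T+1)$. Let $X=\{x\ge0:\|x\|_q\le1\}$; for $q=1$, $X$ may also be the unit simplex. Consider a randomized method that makes at most $T$ exact value and gradient queries $(x,\mu)\in X\times(0,\bar\mu]$ in $N$ iterations and returns $y\in X$. There is an instance with $f=0$ and smoothing constants $\kappa,L$ for which
\[
E[\psi(y)-\psi^*]\ge\frac{\sqrt{\kappa L}}{23\,k^{1/2+1/q}}.
\]
This instance satisfies Assumptions \ref{A1} and \ref{A2} with $\sigma=0$ and $M=\sqrt{\kappa L}$.
\end{theorem}
\begin{proof}
Put $a=k^{-1/q}$ and $s=a/(16k)$. Draw distinct indices $i_1,\dots,i_k$ uniformly at random. For $t\le k$ define
\[
g_t(x)=\max_{j\le t}(-x_{i_j}-4js),\qquad\hat g_t(x)=\min_{u\in\R^n}\Big\{g_t(u)+\frac{\|u-x\|^2}{2s}\Big\}.
\]
The function $g_t$ is convex and $1$-Lipschitz. Its Moreau envelope $\hat g_t$ is therefore convex and $1$-Lipschitz, has a $(1/s)$-Lipschitz gradient, and satisfies $g_t-s/2\le\hat g_t\le g_t$. The minimizing $u$ is within distance $s$ of $x$. On $X$ we have $0\le\min_{j\le k}x_{i_j}\le a$, so $|\hat g_k|\le2a$.

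Set $c=\sqrt{\kappa L/(32k)}$, $\mu_0=2ca/\kappa$, and
\[
h=c\hat g_k,\qquad\tilde h_\mu=\min\{1,\mu_0/\mu\}\,h.
\]
On $X$, this family is Lipschitz in $\mu$ with constant $2ca/\mu_0=\kappa$. Its gradient is Lipschitz with constant $c\mu_0/(s\mu)=L/\mu$. So it satisfies Definition \ref{defS}. Its gradients differ by at most $2c\le\sqrt{\kappa L}$.

Suppose that $x\in X$ and $x_{i_t}\le s$. Within distance $s$ of $x$, piece $t$ of $g_k$ is at least $-2s-4ts$, and every later piece is at most $-3s-4ts$. Hence $\hat g_k$ and $\hat g_t$ have the same value and gradient at $x$.

Simulate the method, answering iteration $t$ with $\hat g_t$ in place of $\hat g_k$. Treat the output as a query in iteration $k$. The simulated queries of iteration $t$ depend only on $i_1,\dots,i_{t-1}$ and on the randomness of the method. A point of $X$ has at most $s^{-q}\le256k^3$ entries above $s$. So, with probability at least
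\[
1-\frac{256k^3(T+1)}{n-k}\ge\frac12,
\]
every query $x$ of every iteration $t$ has $x_{i_t}\le s$. On this event the simulation is the true run, and
\[
\hat g_k(y)\ge-s-4ks-s/2\ge-a/2.
\]
The point with entries $a$ at $i_1,\dots,i_k$ and zeros elsewhere is feasible, and $\hat g_k\le-a$ there. The error, averaged over the indices, is thus at least $ca/4$. Some choice of the indices gives at least this error, and $4\sqrt{32}<23$.
\end{proof}

Thus $\Omega(\epsilon^{-2q/(q+2)})$ iterations are necessary. The required dimension is polynomial in $N$ and $T$, so Corollary \ref{cor2}(a) is optimal in both costs up to logarithmic factors. The case $q=2$ shows that no dimension-free improvement on $\epsilon^{-1}$ can hold for all feasible sets.

\subsection{Risk management in portfolio optimization}

The first application in \cite{WZ1} minimizes the conditional value-at-risk at a level $\beta\in(0,1)$:
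\[
\min_{z,\,t}\ E\Big[t+\frac1{1-\beta}\,[-\ip{\mathbf r}z-t]_+\Big].
\]
Here $z$ ranges over the unit simplex of $\R^n$, $t\in\R$, and $\mathbf r$ is the random vector of returns. Suppose that $\|\mathbf r\|\le\varrho$. An optimal $t$ is a quantile of $-\ip{\mathbf r}z$, so we may impose $|t|\le\varrho$. Then $D^2\le2+4\varrho^2$ and $\omega(X)\le\sqrt{2\ln n}+\varrho$.

Replace $[\cdot]_+$ by $\mu\ln(1+\exp(\cdot/\mu))$, as in \cite{WZ1}. Direct differentiation shows that Definition \ref{defS} and both assumptions hold with
\[
L_f=0,\qquad\kappa=\frac{\ln2}{1-\beta},\qquad L=\frac{1+\varrho^2}{4(1-\beta)},\qquad\sigma=M=\frac{\sqrt{1+\varrho^2}}{1-\beta}.
\]
For fixed $\beta$ and $\varrho$, Corollary \ref{cor2}(a) gives $\tO(\epsilon^{-2/3})$ iterations and $\tO(\epsilon^{-2})$ calls. The dependence on the number of assets is polylogarithmic.

\section{Conclusion}

For samplewise smoothings of \eqref{orip}, the ASMA method replaces the diameter in the deterministic part of the error bound by an effective radius, and it keeps the optimal order of the stochastic part. On the simplex and on $\ell_q$ balls with $q<2$, this lowers the iteration exponent of \cite{WZ1,WZ2} to the value previously available only with exact oracles. The gain is in the number of sequential mini-batches and not in arithmetic cost: each center is a Gaussian average of solutions of convex programs, and Step 3 performs $mN$ projections. We report no numerical experiments. We have not determined whether the same rates can be obtained without Assumption \ref{A2} or without reusing samples.

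\end{document}
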